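# Capacity of the Downlink of Symmetric Multi-Relay C-RANs with Finite Input Alphabets and Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source reaches one receiver through $M$ relays, each fed by a link of capacity $C$, and a permutation-invariant multiple access channel (MAC) with $d$ input letters. We ask when the Marton lower bound and the Ozarow-type upper bound of Saeedi Bidokhti, Kramer and Shamai meet for every $C$. Call a MAC reliable if the histogram of its inputs can be detected from one output with small error probability. The bounds meet at every $C$ for all sufficiently reliable MACs if and only if $d=2$, or $M\le3$, or $d=3$ and $M\le5$. For the other pairs $(M,d)$, they meet outside an interval of $C$ whose length vanishes with the error probability. In particular, the capacity of the Gaussian C-RAN with inputs $\pm\sqrt P$ is found for all $M$ and $C$ when $P\ge36M^2\ln(2M)$.

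## I. Introduction

In the downlink of a Cloud Radio Access Network (C-RAN), a central encoder drives several relays over rate-limited fronthaul links [1]. With one receiver, the encoder faces a basic tradeoff. Independent relay signals make the best use of the fronthaul, while dependent signals make better use of the MAC.

For two relays, Traskov and Kramer [2] created this dependence by Marton's coding. Kang, Liu and Chong [3] adapted Ozarow's converse for multiple descriptions [4] and found the capacity of some Gaussian networks. Saeedi Bidokhti and Kramer [5] strengthened that converse and solved the two-relay binary adder MAC for all link capacities. Saeedi Bidokhti, Kramer and Shamai [6] extended both bounds to symmetric networks with $M$ relays. For the Gaussian MAC, they showed that the bounds meet on two intervals of $C$. Conferencing relays are treated in [7]. Apart from cases where the cut-set bound is tight, we know of no noisy MAC, and no MAC with $M\ge3$, for which the literature gives the capacity at every $C$.

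The symmetry assumed in [6] means that the output depends on the inputs only through their histogram. Every symmetric MAC is thus a noisy observation of the histogram. We ask whether the two bounds of [6] meet for every $C$ once this noise is weak, whatever its form. The answer depends on the number of relays $M$ and the alphabet size $d$. It is positive if and only if
$$d=2,\qquad\text{or}\qquad M\le3,\qquad\text{or}\qquad d=3\text{ and }M\le5.\tag{1}$$
When (1) fails, weak noise can separate the bounds, but only on a short interval just above the link capacity at which cooperation starts to help. We also obtain two explicit results for all $M$ and $C$: the capacity with a binary-input Gaussian MAC at power $P\ge36M^2\ln(2M)$, and a closed formula when the histogram is erased with probability at most $d^{-M}$.

As in [3]–[6], the converse uses an auxiliary variable that makes the optimal inputs conditionally independent. We construct one that does so for a whole exponential family of input distributions. This reduces the converse to a concavity property, which we prove with enough margin to absorb the noise. The existence of the auxiliary variable is a moment problem, and (1) comes from its dual.

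Section II describes the model and recalls the bounds. Section III finds the optimizer of the lower bound, and Section IV builds the matching auxiliary channel. Section V contains the capacity theorems.

## II. Preliminaries and Problem Setup

### A. Notation

Logarithms are natural and $h_2$ is the binary entropy function. We write $D$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\|\cdot\|$ for the maximum norm. Pinsker's inequality reads $D\ge2\,\mathrm{TV}^2$. The unit vectors of $\mathbb R^d$ are $\mathbf e_j$, and $\mathbf 1$ is their sum.

Let $M,d\ge2$ and $\mathcal M=\{1,\dots,M\}$. As in [6], put $I(X_{\mathcal M})=\sum_mH(X_m)-H(X_{\mathcal M})$, and define $I(X_{\mathcal M}|U)$ by conditioning each term.

Let $\Delta_r$ be the set of vectors of $d$ non-negative integers with sum $r$, and let $\Delta=\Delta_M$. We write $k!=\prod_jk_j!$, $a^k=\prod_ja_j^{k_j}$ and $\binom Mk=M!/k!$. The multinomial pmf with parameter $p$ is $b_p(k)=\binom Mkp^k$. For a pmf $\pi$ on $\Delta$, put $\bar\pi=\frac1M\sum_k\pi(k)k$. Two constants are used throughout:
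$$\kappa=\frac1{6M},\qquad\mu=\frac1{2d^M}.$$

### B. Model

The source maps a message of rate $R$ to $M$ descriptions, each of entropy at most $nC$. Relay $m$ maps its description to a sequence $X_m^n$ over the alphabet $\{1,\dots,d\}$. The receiver decodes from the output $Y^n$ of a memoryless MAC, whose output alphabet may be discrete or Euclidean. The capacity $C^{(M)}$ is the supremum of the rates achievable with vanishing error probability.

The MAC is symmetric, i.e., invariant under permutations of its inputs. It is therefore a channel $W$ from the histogram $K\in\Delta$ to $Y$, where $K_j$ counts the relays that send letter $j$. If $K\sim\pi$, we write $\pi W$ for the law of $Y$ and $I_W(\pi)$ for $I(K;Y)=I(X_{\mathcal M};Y)$.

**Definition 1.** Let $0\le\epsilon\le1/4$. A symmetric MAC is *$\epsilon$-reliable* if some function $\hat K$ of $Y$ satisfies $\Pr(\hat K\ne k\mid K=k)\le\epsilon$ for all $k\in\Delta$.

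Put $\epsilon'=h_2(\epsilon)+\epsilon\log|\Delta|$, so that $\epsilon\le\epsilon'$. By Fano's inequality, an $\epsilon$-reliable MAC has $0\le H(\pi)-I_W(\pi)\le\epsilon'$ for all $\pi$.

### C. The Two Bounds

An exchangeable input is determined by the law $\pi$ of its histogram. For such an input, $I(X_{\mathcal M})$ equals
$$T(\pi)=MH(\bar\pi)-H(\pi)-\mathbb E_\pi\log\binom MK=D(\pi\|b_{\bar\pi}).\tag{2}$$
Theorems 1 and 2 of [6] state that $R_L(C)\le C^{(M)}\le R_U(C)$, where
$$R_L(C)=\max_\pi\min\{MC-T(\pi),\ I_W(\pi)\},\tag{3}$$
$$R_U(C)=\sup_{p(x_{\mathcal M})}\ \inf_{p(u|y)}\ \sup_{p(q|x_{\mathcal M})}\min\Big\{MC-J_Q,\ \min_{\mathcal S\subseteq\mathcal M}\big[|\mathcal S|C+I(X_{\bar{\mathcal S}};Y|X_{\mathcal S}Q)\big]\Big\}.\tag{4}$$
Here $Q-X_{\mathcal M}-Y-U$ is a Markov chain, and $J_Q$ is the version of
$$J=\sum_{m=1}^MI(X_m;U)-I(X_{\mathcal M};U)=I(X_{\mathcal M})-I(X_{\mathcal M}|U)\tag{5}$$
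with every term conditioned on $Q$.

The symmetric distributions of [6] have equal marginals. Randomly permuting such inputs preserves $I(X_{\mathcal M};Y)$ and cannot increase $I(X_{\mathcal M})$, so exchangeable inputs suffice in (3). For continuous outputs, (3) follows by quantizing $Y$, and the proof of (4) is unchanged.

With i.i.d. inputs in (3) and $\mathcal S=\mathcal M$ in (4), both bounds equal $MC$ whenever
$$C\le C_C:=\frac1M\max_pI_W(b_p).$$

## III. The Lower Bound

From now on, $0<s<1$ and $\beta=1-s$. Weighting the two terms of (3) by $\beta$ and $s$ gives $\beta MC+\Lambda_s(\pi)$, where
$$\Lambda_s(\pi)=sI_W(\pi)-\beta T(\pi).$$
Since $T$ is not convex, a stationary point of $\Lambda_s$ is not automatically a maximizer. We first replace $I_W(\pi)$ by $H(\pi)+\mathbb E_\pi\xi$, where the function $\xi:\Delta\to\mathbb R$ will represent the noise. Define
$$g(k)=\binom Mk^{-s}e^{s\xi(k)},\qquad\Xi(z)=\sum_{k\in\Delta}\binom Mkg(k)z^k,\tag{6}$$
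$$B(\pi)=H(\pi)+\mathbb E_\pi\log\Big[\binom MKg(K)\Big],$$
$$\Psi(p)=\max_{\pi:\,\bar\pi=p}B(\pi)=\inf_{z\in(0,\infty)^d}\{\log\Xi(z)-Mp\cdot\log z\},\tag{7}$$
$$\Phi(\pi)=sB(\pi)+\beta\Psi(\bar\pi)-\beta MH(\bar\pi).$$
The second equality in (7) is maximum entropy duality. By (2) and $B(\pi)\le\Psi(\bar\pi)$,
$$s\big(H(\pi)+\mathbb E_\pi\xi\big)-\beta T(\pi)=B(\pi)-\beta MH(\bar\pi)\le\Phi(\pi).\tag{8}$$

**Definition 2.** A positive pmf $\pi^*$ on $\Delta$ is *stationary for $(s,\xi)$ with value $\lambda$* if
$$\pi^*(k)=b_{p^*}(k)^\beta e^{s\xi(k)-\lambda},\qquad\text{where }p^*=\bar\pi^*.\tag{9}$$

Substitution shows that the left side of (8) equals $\lambda$ at $\pi^*$.

**Lemma 1.** *If $\|\xi\|\le1/(20M)$ and $\pi^*$ is stationary for $(s,\xi)$ with value $\lambda$, then every $\pi$ satisfies*
$$\Phi(\pi)\le\lambda-s\kappa D(\pi\|\pi^*).$$

The proof is in Appendix A. For $\xi=0$, symmetry among the letters shows that
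$$\pi_s^\circ(k)=\frac1{\Omega_\beta}\Big[\binom Mkd^{-M}\Big]^\beta,\qquad\Omega_\beta=\sum_{k\in\Delta}\Big[\binom Mkd^{-M}\Big]^\beta,\tag{10}$$
is stationary with value $\log\Omega_\beta$. Note that $\pi_s^\circ\ge d^{-M}=2\mu$.

**Remark 1.** The pmf (10) is a Conway–Maxwell multinomial distribution [8]. For $d=2$ and $\xi=0$, the concavity behind Lemma 1 is closely related to that of the Rényi entropy of Bernoulli sums, proved by Wang [9]. We need a margin of order $s$, because the noise enters $\Lambda_s$ at that order.

**Theorem 1.** *Suppose the MAC is $\epsilon$-reliable with*
$$\epsilon'\le\kappa\mu^3/4.\tag{11}$$
*For each $s\in(0,1)$, the function $\Lambda_s$ has a unique maximizer $\pi_s$, which is continuous in $s$. Let $\pi_s(k|y)$ be the posterior under $\pi_s$, and put*
$$\xi_s(k)=\mathbb E[\log\pi_s(k|Y)\mid K=k].\tag{12}$$
*Then $\|\xi_s\|\le\epsilon'/\mu\le1/(20M)$, and $\pi_s$ is stationary for $(s,\xi_s)$ with value $\lambda_s=\Lambda_s(\pi_s)$. Moreover, every $\pi$ satisfies*
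$$I_W(\pi)\le H(\pi)+\mathbb E_\pi\xi_s+\tfrac\kappa2D(\pi\|\pi_s).\tag{13}$$

*Proof.* Let $\pi_s$ be any maximizer. Fano's inequality, (8), and Lemma 1 with $\xi=0$ give
$$\log\Omega_\beta-s\epsilon'\le\Lambda_s(\pi_s^\circ)\le\Lambda_s(\pi_s)\le\log\Omega_\beta-s\kappa D(\pi_s\|\pi_s^\circ).$$
Thus $D(\pi_s\|\pi^\circ_s)\le\mu^3/4$, and Pinsker's inequality gives $\pi_s\ge\mu$. Since $\xi_s\le0$ and $\mathbb E_{\pi_s}\xi_s=-H(K|Y)\ge-\epsilon'$, we have $\|\xi_s\|\le\epsilon'/\mu$.

By Bayes' rule, $D(W(\cdot|k)\|\pi_sW)=\xi_s(k)-\log\pi_s(k)$. Averaging over $\pi$ yields
$$I_W(\pi)=H(\pi)+\mathbb E_\pi\xi_s+\mathcal E(\pi),\qquad\mathcal E(\pi)=D(\pi\|\pi_s)-D(\pi W\|\pi_sW).\tag{14}$$
We have $0\le\mathcal E(\pi)\le D(\pi\|\pi_s)$, so $\mathcal E$ has zero gradient at $\pi_s$. Up to additive constants, the gradients of $I_W$ and $T$ at $\pi_s$ are therefore $\xi_s-\log\pi_s$ and $\log(\pi_s/b_{\bar\pi_s})$. The first-order condition at the interior point $\pi_s$ is exactly (9). Its value is $\Lambda_s(\pi_s)$ because $\mathcal E(\pi_s)=0$.

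To prove (13), let $f=\pi/\pi_s$ and distinguish two cases.

- If $\min f<1/2$, then $D(\pi\|\pi_s)\ge\mu^2/2$. By (14) and $I_W\le H$, we get $\mathcal E(\pi)\le\|\xi_s\|\le\kappa\mu^2/4\le\frac\kappa2D(\pi\|\pi_s)$.
- If $\min f\ge1/2$, take expectations under $\pi_s$. Then $\mathcal E(\pi)$ is the minimum of $\mathbb E[f(K)\log(f(K)/c)-f(K)+c]$ over positive functions $c$ of $Y$, attained at $c=\mathbb E[f(K)|Y]$. The integrand is at most $(f(K)-c)^2/c$. Choosing $c=f(\hat K)$ gives
$$\mathcal E(\pi)\le8\epsilon\|f-1\|^2\le\frac{8\epsilon}{\mu^2}\mathrm{TV}(\pi,\pi_s)^2\le\frac{4\epsilon}{\mu^2}D(\pi\|\pi_s)\le\frac\kappa2D(\pi\|\pi_s).$$

Finally, (13), (8) and Lemma 1 give $\Lambda_s(\pi)\le\lambda_s-\frac{s\kappa}2D(\pi\|\pi_s)$, so the maximizer is unique. Its continuity follows from uniqueness, compactness, and the joint continuity of $\Lambda_s(\pi)$. ∎

## IV. The Upper Bound

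Call the function $g$ in (6) a *mixture* if
$$g(k)=\sum_u\nu_ua_u^k,\qquad k\in\Delta,$$
for finitely many weights $\nu_u>0$ and points $a_u\in(0,\infty)^d$. Call it an *$L$-mixture* if the points can be taken in $[1,L]^d$. A mixture defines the channel
$$V(u|k)=\nu_ua_u^k/g(k).\tag{15}$$
For every $z$, inputs with pmf proportional to $g(k)z^k$ are i.i.d. given the output of $V$. We may therefore fix $V$ and choose $z$ afterwards.

**Lemma 2.** *Let $g$ be a mixture. Let $X_{\mathcal M}$ have any distribution, with histogram $K\sim\pi$, and generate $U$ from $K$ by (15). Then*
$$s\big(H(\pi)+\mathbb E_\pi\xi\big)-\beta J\le\Phi(\pi).$$

*Proof.* For $z\in(0,\infty)^d$, define
$$r_u(j)=\frac{z_ja_{u,j}}{z\cdot a_u},\qquad\rho(u)=\frac{\nu_u(z\cdot a_u)^M}{\Xi(z)}.$$
Both are pmfs, the second by the multinomial theorem. Let $X$ be the input of a relay chosen uniformly and independently of everything else. Then $X\sim\bar\pi$ and
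$$\sum_mI(X_m;U)\ge MI(X;U)\ge MH(\bar\pi)+M\,\mathbb E\log r_U(X)=MH(\bar\pi)+\mathbb E\log r_U^K.$$
We also have $I(X_{\mathcal M};U)\le\mathbb E\log[V(U|K)/\rho(U)]$. Since $\rho(u)r_u^k/V(u|k)=g(k)z^k/\Xi(z)$, subtraction gives
$$J\ge MH(\bar\pi)+\mathbb E\log g(K)+M\bar\pi\cdot\log z-\log\Xi(z).$$
Optimizing over $z$ with (7), we obtain $J\ge MH(\bar\pi)+\mathbb E\log g(K)-\Psi(\bar\pi)$. The lemma follows from the identity $s(H(\pi)+\mathbb E_\pi\xi)-\beta\,\mathbb E\log g(K)=sB(\pi)$. ∎

The next lemma is proved in Appendix B.

**Lemma 3.** *Let $s_0\in[0,1)$, and suppose that $s_0>0$ or that (1) holds. There are $L$ and $\delta>0$, depending only on $(M,d,s_0)$, such that $g$ is an $L$-mixture whenever $s_0<s<1$ and $\|\xi\|\le\delta$. For $d=2$ and $s_0=0$, one may take $L=N^{17}$ and $\delta=N^{-7}$, where $N=(2M)^M$.*

**Theorem 2.** *Let $s_0,L,\delta$ be as in Lemma 3. Suppose the MAC is $\epsilon$-reliable, (11) holds, and*
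$$\epsilon'\le\mu\delta,\qquad8(dL)^M\epsilon\le1.\tag{16}$$
*Then $R_U(C)\le\beta MC+\lambda_s$ for all $C\ge0$ and all $s\in(s_0,1)$.*

*Proof.* Take $\xi=\xi_s$. By Theorem 1 and Lemma 3, $g$ is an $L$-mixture. Its channel (15) satisfies
$$\max_kV(u|k)\le L^Md^Me^{2\|\xi\|}\min_kV(u|k)\le2(dL)^M\min_kV(u|k).\tag{17}$$

We first simulate $V$ from $Y$. Let $\hat{\mathbf W}$ be the transition matrix from $K$ to $\hat K$. In the operator norm induced by $\|\cdot\|$, it is within $2\epsilon$ of the identity, so its inverse is within $4\epsilon$ of the identity. Put $V'(u|\cdot)=\hat{\mathbf W}^{-1}V(u|\cdot)$. These vectors are non-negative by (16) and (17). They sum to the all-one vector, which $\hat{\mathbf W}^{-1}$ fixes. Hence $p(u|y)=V'(u|\hat K(y))$ is a channel, and its cascade with $W$ is $V$.

With this auxiliary channel, (13) and Lemmas 2 and 1 show that every input distribution satisfies
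$$sI(X_{\mathcal M};Y)-\beta J\le\Phi(\pi)+\tfrac{s\kappa}2D(\pi\|\pi_s)\le\lambda_s.$$
Apply this conditionally on each value of $Q$. The minimum in (4) is then at most
$$\beta(MC-J_Q)+sI(X_{\mathcal M};Y|Q)\le\beta MC+\lambda_s.\qquad∎$$

## V. The Symmetric C-RAN with Weak Noise

**Theorem 3.** *Fix $M,d\ge2$.*

*(a) If (1) holds, there is an $\epsilon>0$ such that every $\epsilon$-reliable symmetric MAC satisfies*
$$R_L(C)=C^{(M)}=R_U(C)\tag{18}$$
*for all $C\ge0$. For $d=2$, one may take $\epsilon=(2M)^{-18M^2}$.*

*(b) For every $\eta>0$, there is an $\epsilon>0$ such that every $\epsilon$-reliable symmetric MAC satisfies (18) for all $C\notin(C_C,C_C+\eta)$. Condition (1) is not needed here.*

*(c) If (1) fails, then for every $\epsilon\in(0,1/4]$ there are an $\epsilon$-reliable symmetric MAC with finite output alphabet and a $C$ such that $R_L(C)<R_U(C)$.*

**Remark 2.** Wherever (18) holds, neither time sharing nor superposition coding improves on Marton's coding with one exchangeable distribution.

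**Remark 3.** Some restriction on the noise is necessary even for $d=2$. Take the Gaussian MAC with inputs $\pm\sqrt P$, set $C=M^2P/2$, and let $P\to0$. Giving the whole message to all relays achieves $(1-o(1))M^2P/2$. In (3), however, $T(\pi)\le MC\to0$ forces the covariances of the signs of the inputs to vanish. Hence $R_L(C)\le(1+o(1))MP/2$.

*Proof of Theorem 3.* Part (c) is proved in Appendix C. For (a) and (b), assume the hypotheses of Theorem 2 and define the bounded continuous function
$$\phi(s)=MC-T(\pi_s)-I_W(\pi_s).$$
The bound of Theorem 2 is a weighted average of the two terms of (3) at $\pi_s$. Hence
$$0\le R_U(C)-R_L(C)\le\max\{(1-s)\phi(s),\,-s\phi(s)\},\qquad s_0<s<1.\tag{19}$$
If $\phi$ has a zero in $(s_0,1)$, the bounds meet. If $\phi>0$ on this interval, they meet by letting $s\to1$. It remains to consider $\phi<0$ on $(s_0,1)$.

For (a), take $s_0=0$ and let $s\to0$ in (19). To check the constant for $d=2$, let $\epsilon=N^{-18M}$. Then $\epsilon'\le3\sqrt\epsilon\le3N^{-18}$, while $\mu\ge N^{-1}$, $\kappa/4\ge N^{-2}$ and $8\cdot2^M\le N^M$. Thus (11) and (16) hold.

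For (b), put $t_0=\frac{s_0}{1-s_0}\log|\Delta|$. Choose $s_0>0$ so small that $t_0<M\eta/3$ and that $D(\pi\|\pi')\le t_0$ implies $|H(\pi)-H(\pi')|<M\eta/3$. Then choose $\epsilon$ to satisfy (11), (16) and $\epsilon'<M\eta/3$.

Let $p=\bar\pi_{s_0}$. Since $\lambda_{s_0}\ge\Lambda_{s_0}(b_p)\ge0$, we have $D(\pi_{s_0}\|b_p)=T(\pi_{s_0})\le t_0$. In the remaining case $\phi(s_0)\le0$, and so
$$MC\le t_0+H(\pi_{s_0})<\tfrac23M\eta+H(b_p)<M\eta+I_W(b_p)\le M(C_C+\eta).$$
Thus the bounds meet for $C\ge C_C+\eta$. The range $C\le C_C$ was settled in Section II. ∎

We now specialize to the Gaussian MAC $Y=\sum_mX_m+Z$ with $Z\sim\mathcal N(0,1)$.

**Theorem 4.** *Let the input alphabet be $\{-\sqrt P,\sqrt P\}$ with $P\ge36M^2\log(2M)$. For every $C\ge0$,*
$$C^{(M)}=\max_\pi\min\Big\{MC-D\big(\pi\,\|\,\mathrm{Bin}(M,\tfrac12)\big),\ I\big(K_1;\sqrt P(2K_1-M)+Z\big)\Big\},\tag{20}$$
*where $\pi$ ranges over the laws of $K_1$ on $\{0,\dots,M\}$.*

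**Remark 4.** The objective in (20) is concave in $\pi$, so the capacity is the value of a convex program in $M+1$ variables.

*Proof of Theorem 4.* Nearest-point detection errs with probability at most $\Pr(|Z|\ge\sqrt P)\le e^{-P/2}\le(2M)^{-18M^2}$. Hence Theorem 3(a) applies.

We have $T(\pi)\le D(\pi\|\mathrm{Bin}(M,\frac12))$, with equality when $\bar\pi$ is uniform. So the right side of (20) is at most $R_L(C)$. By uniqueness, each $\pi_s$ is invariant under exchanging the two letters, and thus $\bar\pi_s$ is uniform. The proof of Theorem 3 shows that these pmfs attain or approach the capacity. ∎

For erasures, condition (1) is not needed and the optimization is one-dimensional.

**Theorem 5.** *Let $M,d\ge2$. Suppose $Y=K$, except that $Y$ is erased with probability $\epsilon\le d^{-M}$, independently of $K$. For every $C\ge0$, (18) holds and*
$$C^{(M)}=\min_{0\le\beta\le1}\frac{1-\epsilon}{1-\beta\epsilon}\big(\beta MC+\log\Omega_\beta\big).\tag{21}$$

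**Remark 5.** The case $M=d=2$, $\epsilon=0$ is the equal-link case of [5, Theorem 8].

*Proof of Theorem 5.* Take $\xi=0$. Appendix B shows that $g$ is a mixture for which $v(u)=\min_kV(u|k)$ has total mass $\sigma\ge d^{-M}$. On an erasure, draw $U$ from $v/\sigma$. On output $k$, draw it from $(V(\cdot|k)-\epsilon v/\sigma)/(1-\epsilon)$. This simulates $V$ from $Y$.

Lemmas 1 and 2 give $sH(K)-\beta J\le\log\Omega_\beta$ for all inputs, and $I(K;Y)=(1-\epsilon)H(K)$. In (4), give $I(X_{\mathcal M};Y|Q)$ the weight $s/(1-\beta\epsilon)$ and $MC-J_Q$ the weight $\beta(1-\epsilon)/(1-\beta\epsilon)$. These weights sum to one, so $R_U(C)$ is at most the expression in (21). The endpoints $\beta=0,1$ follow by continuity.

The same expression is the average, with the same weights, of $I_W(\pi_s^\circ)$ and $MC-T(\pi_s^\circ)$. As in (19), either these two terms are equal for some $s$, or the weight of the larger one tends to zero at an endpoint. In both cases $R_L(C)$ attains (21). ∎

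## VI. Concluding Remarks

Under (1), Marton's coding achieves capacity at every fronthaul rate on a whole neighborhood of the noiseless symmetric MAC. Condition (1) is also exactly the range in which the two bounds of [6] can certify this.

When (1) fails, we have not determined which bound is loose inside the short interval of Theorem 3(b). Our noise thresholds are not optimized, and for $d\ge3$ those of Theorem 3 come from a compactness argument. MACs that merge distinct histograms, such as the scalar Gaussian MAC with three or more equally spaced input levels, are not covered.

## Appendix A: Proof of Lemma 1

**1) A variance inequality.** For $z\in(0,\infty)^d$, let $K$ have pmf proportional to $\binom Mkg(k)z^k$. We show that
$$\beta\,\mathrm{Var}(t\cdot K)\le(1-s\kappa)\sum_jt_j^2\,\mathbb EK_j,\qquad t\in\mathbb R^d.\tag{22}$$
The argument uses the Bochner method for zero-range processes [10].

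First let $\xi=0$, and scale $z$ so that $\sum_jz_j=1$. Define $\omega(k)\propto z^k/(k!)^\beta$ for all non-negative integer vectors $k$, normalized to have mass one on $\Delta_M$. Then
$$(h_i+1)^\beta\omega(h+\mathbf e_i)=z_i\,\omega(h).\tag{23}$$
For $\psi:\Delta_M\to\mathbb R$, $h\in\Delta_{M-1}$ and $k\in\Delta_M$, put
$$\nabla_i\psi(h)=\psi(h+\mathbf e_i)-\sum_jz_j\psi(h+\mathbf e_j),\qquad\mathcal L\psi(k)=\sum_{i:\,k_i>0}k_i^\beta\,\nabla_i\psi(k-\mathbf e_i).$$
By (23) and $\sum_iz_i\nabla_i\psi=0$,
$$\mathbb E[f\mathcal L\psi]=\sum_{h,i}\omega(h)z_if(h+\mathbf e_i)\nabla_i\psi(h)=\sum_{h,i}\omega(h)z_i\nabla_if(h)\nabla_i\psi(h).\tag{24}$$
So $\mathcal L$ is self-adjoint and its kernel consists of the constants. We may thus solve $\mathcal L\psi=f-\mathbb Ef$ for $f(k)=t\cdot k$. Then (24) gives
$$\mathrm{Var}f=\sum_{h,i}\omega(h)z_it_i\nabla_i\psi(h).\tag{25}$$

Let $c_i(h)=(h_i+1)^\beta-h_i^\beta$. We have
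$$\mathcal L\psi(h+\mathbf e_i)=c_i(h)\nabla_i\psi(h)+\sum_{j:\,h_j>0}h_j^\beta\,\nabla_j\psi(h+\mathbf e_i-\mathbf e_j).$$
Using (24) with $\mathcal L\psi$ in place of $f$, and then (23), we obtain
$$\mathrm{Var}f=\sum_{h,i}\omega(h)z_ic_i(h)(\nabla_i\psi(h))^2+\sum_{h'\in\Delta_{M-2}}\omega(h')\sum_{i,j}z_iz_j\nabla_i\psi(h'+\mathbf e_j)\nabla_j\psi(h'+\mathbf e_i).$$
Fix $h'$, and write $\psi_{ij}=\psi(h'+\mathbf e_i+\mathbf e_j)$, $\psi_i=\sum_jz_j\psi_{ij}$ and $\bar\psi=\sum_iz_i\psi_i$. The last inner sum is
$$\sum_{i,j}z_iz_j(\psi_{ij}-\psi_j)(\psi_{ij}-\psi_i)=\sum_{i,j}z_iz_j(\psi_{ij}-\psi_i-\psi_j+\bar\psi)^2\ge0.$$
Applying Cauchy–Schwarz to (25), and using (23) again, therefore gives
$$\mathrm{Var}f\le\sum_{h,i}\frac{\omega(h)z_it_i^2}{c_i(h)}=\sum_it_i^2\,\mathbb E\Big[\frac1{1-(1-1/K_i)^\beta};\,K_i\ge1\Big].$$
The binomial series gives $1-(1-x)^\beta\ge\beta x(1+sx/2)$ on $[0,1]$. Hence (22) holds for $\xi=0$ with the factor $(1+\frac s{2M})^{-1}\le e^{-2s/(5M)}$ in place of $1-s\kappa$.

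For general $\xi$, we use the bounded perturbation argument of [11]. The pmf changes by factors between $e^{-2s\|\xi\|}$ and $e^{2s\|\xi\|}$. The variance can grow, and each mean $\mathbb EK_j$ can shrink, by at most the latter factor. The resulting constant is at most
$$e^{4s\|\xi\|-2s/(5M)}\le e^{-s/(5M)}\le1-s\kappa.$$
This proves (22).

**2) Concavity.** Let $p$ be a positive pmf, and choose $z$ so that $\mathbb EK=Mp$. Let $\sum_jv_j=0$. The Hessian formula for the Legendre transform in (7), together with (22), gives
$$-\partial_v^2\Psi(p)=\max_t\{2Mt\cdot v-\mathrm{Var}(t\cdot K)\}\ge\frac{\beta M}{1-s\kappa}\sum_j\frac{v_j^2}{p_j}.$$
Since $-\partial_v^2H(p)=\sum_jv_j^2/p_j$, the function $(1-s\kappa)\Psi-\beta MH$ is concave. This extends to the closed simplex by continuity.

**3) Conclusion.** Write $p=\bar\pi$. By (9), $D(\pi\|\pi^*)=\lambda-B(\pi)-\beta Mp\cdot\log p^*$. Since $B(\pi)\le\Psi(p)$,
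$$\Phi(\pi)+s\kappa D(\pi\|\pi^*)\le(1-s\kappa)\Psi(p)-\beta MH(p)+s\kappa(\lambda-\beta Mp\cdot\log p^*).\tag{26}$$
The right side is concave in $p$. At $p^*$, the infimum in (7) is attained by $z_j=(p_j^*)^\beta$, so
$$\Psi(p^*)=\lambda+\beta MH(p^*),\qquad\partial_v\Psi(p^*)=-\beta Mv\cdot\log p^*.$$
Also $\partial_vH(p^*)=-v\cdot\log p^*$. The right side of (26) thus has value $\lambda$ and zero derivative at $p^*$, and so it is at most $\lambda$ everywhere. ∎

## Appendix B: Existence of the Auxiliary Channel

**1) Two representations.** Up to a positive constant, $g(k)$ equals $(k!)^se^{s\xi(k)}$. It is known that $(l!)^s$ is a moment sequence [12], [13], and we use the following realization. Let $G_1,G_2,\dots$ be independent $\mathrm{Gamma}(s,1)$ variables, let $\gamma$ be Euler's constant, and put
$$A=\exp\Big(-s\gamma+\sum_{l\ge1}\frac{s-G_l}l\Big).$$
The series converges almost surely, because its centered terms have summable variances. The variable $A$ has a density. The Weierstrass product gives
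$$\mathbb EA^r=e^{-s\gamma r}\prod_{l\ge1}e^{sr/l}(1+r/l)^{-s}=\Gamma(1+r)^s,\qquad r>-1.\tag{27}$$
Passing to the limit is justified because the partial products have bounded moments at a slightly larger $|r|$. For $s=1$, $A$ is exponential. Let $\mathbf A$ consist of $d$ independent copies of $A$, so that $\mathbb E\mathbf A^k=(k!)^s$.

Next, summing $\log l=\int_0^1(1-x^{l-1})\,dx/\log(1/x)$ gives
$$\log l!=\int_0^1\frac{x^l-1-l(x-1)}{(1-x)\log(1/x)}\,dx.$$
Consequently, if a form $F(a)=\sum_{k\in\Delta}F_ka^k$ and its gradient vanish at $\mathbf 1$, then
$$\sum_kF_k\log k!=\sum_{j=1}^d\int_0^1\frac{F(\mathbf 1-(1-x)\mathbf e_j)}{(1-x)\log(1/x)}\,dx.\tag{28}$$

**2) Proof of Lemma 3, existence.** The $L$-mixtures, together with zero, form a closed convex cone. Suppose the claim fails. By separation, there are $s_n\in(s_0,1)$, functions $\xi_n$ with $\|\xi_n\|\le1/n$, and forms $F_n$ of degree $M$ with unit coefficient norm, such that $F_n\ge0$ on $[1,n]^d$ and
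$$\sum_kF_{n,k}(k!)^{s_n}e^{s_n\xi_n(k)}<0.\tag{29}$$
Along a subsequence, $s_n\to s\in[s_0,1]$ and $F_n\to F\ne0$. By homogeneity, $F\ge0$ on $(0,\infty)^d$.

If $s>0$, then (29) gives $\mathbb EF(\mathbf A)\le0$. This is impossible because $\mathbf A$ has a density.

Hence $s=s_0=0$, and (1) holds. Expanding (29) gives
$$F_n(\mathbf 1)+s_n\Big(\sum_kF_{n,k}\log k!+o(1)\Big)<0.$$
Since $F_n(\mathbf 1)\ge0$, we obtain $F(\mathbf 1)=0$ and $\sum_kF_k\log k!\le0$. Every zero of $F$ in the open orthant is a minimum, so the gradient vanishes there. By (28), $F$ and its gradient vanish on each segment $\{\mathbf 1-x\mathbf e_j:0<x<1\}$. Being homogeneous polynomials, they vanish on each plane $\mathrm{span}(\mathbf 1,\mathbf e_j)$. Each case of (1) now forces $F=0$, a contradiction.

- If $d=2$, the plane is the whole space.
- If $d=3$, the planes are $\{a_i=a_j\}$. Thus $F$ is divisible by $\prod_{i<j}(a_i-a_j)^2$, which has degree six. So $F=0$ if $M\le5$.
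- If $M=2$, the gradient is linear and vanishes at every $\mathbf e_j$.
- If $M=3$, write $F(a)=\tilde F(a,a,a)$ with $\tilde F$ symmetric and trilinear. Polarizing $\tilde F(a,a,\cdot)=0$ on each plane gives $\tilde F(\mathbf 1,\mathbf e_j,\cdot)=0$ for all $j$. Hence $F(\mathbf 1+v)=F(v)$. This polynomial is odd in $v$ and non-negative near $v=0$, so it is zero.

**3) Proof of Lemma 3, constants for $d=2$.** Let $\mathcal I=[N^{-10},N^7]$ and $\|\xi\|\le N^{-7}$. We show that $(l!)^se^{s\xi(l)}$, $0\le l\le M$, is a non-negative combination of sequences $a^l$ with $a\in\mathcal I$. Apply this to $k_1$, and with $\xi=0$ to $k_2$. Multiplying the two representations and rescaling then proves the claim.

By separation, it suffices to show $\sum_lf_l(l!)^se^{s\xi(l)}\ge0$ whenever $f(a)=\sum_{l=0}^Mf_la^l$ is non-negative on $\mathcal I$ and $\sum_l|f_l|=1$. By (27), this sum is at least
$$\mathbb E[f(A);A\in\mathcal I]-\Pr(A<N^{-10})-\mathbb E[A^M;A>N^7]-2sN^{-7}M!.\tag{30}$$
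Each subtracted term is at most $sN^{-5}$. For the last one, use $(M+1)!\le N$. For the other two, apply Markov's inequality to the following non-negative functions.

- The function $a^{-1/2}-1+(a-1)/2$ has mean $\Gamma(1/2)^s-1\le0.78s$. It exceeds $0.78N^5$ for $a<N^{-10}$.
- The function $a^{M+1}-1-(M+1)(a-1)$ has mean $((M+1)!)^s-1\le sN$. It exceeds $N^6a^M$ for $a>N^7$.

For the first term of (30), write $A=e^{-G_1}A'$ with independent factors. Omitting the factor $(1+r)^{-s}$ from (27) gives $\mathbb EA'^r=\Gamma(2+r)^s$ for $r>-2$. Thus $\mathbb EA'\le2$ and $\mathbb E[1/A']=1$, so $\Pr(\frac14\le A'\le8)\ge\frac12$. The density of $e^{-G_1}$ is $(\log(1/y))^{s-1}/\Gamma(s)$, which is at least $s$ on $[\frac12,1)$. Therefore
$$\mathbb E[f(A);A\in\mathcal I]\ge\frac s2\min_{1/4\le c\le8}\int_{1/2}^1f(cy)\,dy.$$

The coefficients of $f(cy)$ have $\ell_1$ norm at least $4^{-M}$. Interpolate this polynomial at $M+1$ points of $[\frac12,1]$ with spacing $1/(2M+2)$. Each Lagrange basis polynomial has coefficient norm at most $(4M+4)^M$. Integrating over the position of the first node gives
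$$\frac{4^{-M}}{2M+2}\le(4M+4)^M\int_{1/2}^1f(cy)\,dy.$$
The first term of (30) is thus at least $s/[(4M+4)12^MN]\ge3sN^{-5}$, where we used $16M+16\le24M$ and $N\ge4^M$. So (30) is non-negative. ∎

**4) The channel used in Theorem 5.** Let $\theta(a)=\min_{k\in\Delta}a^k/(k!)^s$. Let $\mathbf A'$ be an independent version of $\mathbf A$ with parameter $1-s$. The coordinatewise product $\mathbf E$ of $\mathbf A$ and $\mathbf A'$ has i.i.d. exponential entries, and $\mathbb E[\mathbf E^k/k!\mid\mathbf A]=\mathbf A^k/(k!)^s$. Hence
$$\mathbb E\,\theta(\mathbf A)\ge\mathbb E\min_k\frac{\mathbf E^k}{k!}\ge\frac{\mathbb E(\min_jE_j)^M}{M!}=d^{-M}.$$
By Carathéodory's theorem, a finitely supported law on $(0,\infty)^d$ reproduces the means of $\theta(\mathbf A)$ and of all $\mathbf A^k$, $k\in\Delta$. It represents $g$ with $\xi=0$ up to a constant, and its channel satisfies $\sum_u\min_kV(u|k)=\mathbb E\,\theta(\mathbf A)\ge d^{-M}$.

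## Appendix C: Proof of Theorem 3(c)

**1) The MAC.** If (1) fails, define
$$F(a)=\begin{cases}a_1^{M-4}(a_1-a_2)^2(a_3-a_4)^2,&d\ge4,\ M\ge4,\\ a_1^{M-6}(a_1-a_2)^2(a_1-a_3)^2(a_2-a_3)^2,&d=3,\ M\ge6.\end{cases}$$
This form is non-negative on the orthant and vanishes on every line $\mathbf 1+\mathbb R\mathbf e_j$. Hence $\sum_kF_k=0$, and (28) gives $\sum_kF_k\log k!=0$. There are distinct $k',k''$ with $F_{k'}=F_{k''}=1$, among the terms of highest degree in $a_1$.

Let $Y=K$, except that $k'$ and $k''$ are each replaced by a common erasure symbol with probability $\epsilon$. This MAC is $\epsilon$-reliable. Decreasing $\epsilon>0$ if necessary, we may assume (11).

**2) The optimal input is not conditionally i.i.d.** By (12), $\xi_s$ vanishes outside $\{k',k''\}$. With $x=\pi_s(k')/(\pi_s(k')+\pi_s(k''))$, we have
$$\xi_s(k')+\xi_s(k'')=\epsilon\log\big(x(1-x)\big)\le-\epsilon\log4.$$
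Since $\xi_s$ is bounded uniformly in $s$,
$$\sum_kF_k(k!)^se^{s\xi_s(k)}\le-s\epsilon\log4+O(s^2).\tag{31}$$
Fix $s$ so small that this is negative.

Let $\mathcal B$ be the convex hull of the multinomial pmfs, which is compact. If $\pi_s\in\mathcal B$, then (9) expresses $(k!)^se^{s\xi_s(k)}$ as a non-negative combination of functions $a^k$ with $a\ge0$. This contradicts (31). Thus the continuous function $\tau(\pi)=2\min_{\pi'\in\mathcal B}\mathrm{TV}(\pi,\pi')^2$ is positive at $\pi_s$.

Consider an exchangeable input with histogram law $\pi$, and any $p(u|y)$. Given $U=u$, the input is still exchangeable, with some histogram law $\pi^u$. By (2), the convexity of $D$, and Pinsker's inequality,
$$I(X_{\mathcal M}|U)=\mathbb E\,D(\pi^U\|b_{\bar\pi^U})\ge D(\pi\,\|\,\mathbb E\,b_{\bar\pi^U})\ge\tau(\pi).\tag{32}$$

**3) The gap.** Choose $C$ so that $MC=I_W(\pi_s)+T(\pi_s)$. Then $R_L(C)\le\beta MC+\lambda_s=I_W(\pi_s)$, with equality attained by $\pi_s$. Taking $Q$ constant in (4) and using (5) and (32), we obtain for every exchangeable input
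$$R_U(C)\ge\min\Big\{MC-T(\pi)+\tau(\pi),\ \min_{\mathcal S}\big[I_W(\pi)+|\mathcal S|C-I(X_{\mathcal S};Y)\big]\Big\}.\tag{33}$$

At $\pi=\pi_s$, every term except the one with $\mathcal S=\varnothing$ strictly exceeds $R_L(C)$. This is clear for the first term. For $\mathcal S=\mathcal M$, it follows from $T(\pi_s)\ge\tau(\pi_s)>0$.

For the other sets, put $r_m=I(X_m;YX_1\dots X_{m-1})$. These numbers sum to $MC$ and are non-decreasing by exchangeability. They are not all equal, because $\sum_m(r_m-r_1)=I(X_{\mathcal M}|Y)>0$ by (32). Therefore
$$I(X_{\mathcal S};Y)\le\sum_{m\le|\mathcal S|}r_m<|\mathcal S|C,\qquad0<|\mathcal S|<M.$$

Finally, by stationarity, the gradient of $I_W$ at $\pi_s$ is $\frac\beta s\log(\pi_s/b_{\bar\pi_s})$ up to an additive constant. It is not constant, since $\pi_s\notin\mathcal B$. A small change of $\pi$ thus raises $I_W(\pi)$ above $R_L(C)$, while the other terms of (33) stay above $R_L(C)$ by continuity. Hence $R_U(C)>R_L(C)$. ∎
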